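# An Entropy Law for Individually Fair Diversified Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much utility a diversified ranker must give up to be individually fair. Fairness means that the random ranking, measured in Ulam distance, is Lipschitz in the optimal transport distance between queries, with a constant independent of the number of candidates. Utility is position-discounted coverage of intents or groups, with bounded relevances that are Lipschitz in the fair metric. Suppose the discount is regularly varying like $j^{-a}$, where $0\le a<1$. We prove that the supremum of the approximation ratios that fair policies can guarantee is exactly
$$a^a(1-a)^{1-a},$$
the exponential of minus the binary entropy of $a$. Here the optimum is reduced by an arbitrarily small allowance per item, and an additive constant is permitted. The ratio is $1$ for the logarithmic discount of NDCG. Removing the additive constant in that case takes a Lipschitz constant of order $\log n$ for $n$ candidates, and this order suffices. We also give one explicit fair policy that earns a sixth of the reduced optimum for all discounts at once.

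## 1 Introduction

Search and recommendation systems decide which people and products are seen. Castillo (2019) lists, among the properties expected of a fair ranking, the following two.

1. **Diversity.** The upper positions should represent many groups.
2. **Consistency.** Similar items should receive similar treatment.

Bower, Eftekhari, Yurochkin and Sun (2021) formalized the second property. They regard a query as a distribution of items and ask that queries close in optimal transport distance be ranked similarly. They argue, with support from experiments, that consistency can also deliver adequate exposure for groups.

Their policies score each item separately, and their utility is additive over items. Once diversity is part of the utility, the value of an item depends on what is ranked above it. A small change to one candidate can then make a second redundant, which revives a third, and so on down the list. Pointwise scoring avoids this cascade, but it can fill the top of the list with copies of one item. Greedy diversification avoids the copies, but it is discontinuous. How much diversity is compatible with consistency?

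We answer this question for coverage utilities such as $\alpha$-DCG. The answer depends on how quickly attention decays with position. All three results below compare with the optimum after subtracting a small allowance $\delta$ from each item's gain.

- For a regularly varying discount of exponent $-a$, $0\le a<1$, the optimal ratio with a Lipschitz constant independent of $n$ is $a^a(1-a)^{1-a}$, up to an additive constant (Theorem 1).
- For the logarithmic discount, ratio $1-\varepsilon$ with no additive constant is possible with Lipschitz constant $O(\log n)$. This order is necessary for small $\varepsilon$ and $\delta$ (Theorem 2).
- One policy with Lipschitz constant $96/\delta$ has ratio $1/6$ for every discount and every cutoff (Theorem 3).

The formula has a short explanation. A fair policy can match the utility of any ranking stretched in depth by a factor $\lambda$, up to a factor $\lambda/(1+\lambda)$. Stretching multiplies utility by $\lambda^{-a}$, and the supremum of $\lambda^{1-a}/(1+\lambda)$ is $a^a(1-a)^{1-a}$. We show that no fair policy does better, whatever its running time.

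### 1.1 Related work

Individual fairness is due to Dwork et al. (2012). Singh and Joachims (2018) allocate exposure within a query, and Wang and Joachims (2020) combine such constraints with diversity. Neither compares rankings across nearby queries. Devic et al. (2024) study stability of rankings under perturbed predictions, without a diversity objective. Our utilities come from Clarke et al. (2008), Agrawal et al. (2009) and Chapelle et al. (2011). Abboud et al. (2022) give an approximation scheme for diversified DCG without fairness. We borrow their idea of enumerating the first few positions for Theorem 2.

The closest algorithmic work concerns the stable selection of an unordered set. McMeel and Yoshida (2020) show that broad families of greedy algorithms for submodular maximization are unstable, and they suggest trying continuous methods. Kumabe and Yoshida (2023) introduce Lipschitz algorithms for graph problems. Yoshida and Zhang (2026) prove sensitivity lower bounds for nearly optimal coverage, under changes to one covered element. Dütting et al. (2025), Fu et al. (2026) and Balkanski et al. (2026) obtain sharp ratios for maintaining a set with few changes per arrival. Their outputs may depend on the arrival sequence, whereas a fair policy is a function of the query alone. To our knowledge, none of this work treats the stability of a full diversified ranking or the effect of the discount.

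Several of our ingredients are borrowed. Our allocation rule follows the path used in serial cost sharing (Moulin and Shenker, 1992), with thresholds as in streaming submodular maximization (Badanidiyuru et al., 2014). The cancellation in its analysis resembles the one that stabilizes random greedy independent sets (Censor-Hillel et al., 2016). Mixing solutions computed at different prices is standard in fractional packing (Plotkin et al., 1995). Our main lower bound builds on the nested coverage functions of Feldman et al. (2020). We give them a power-law profile and spread their hidden solution over many small coordinates. The lower bound in Theorem 2 is related to the one for soft-max functions in Epasto et al. (2020).

## 2 Problem formulation

A query $q=(x_1,\dots,x_n)$ consists of $n$ items from a feature space $\mathcal X$ with fair metric $d_{\mathcal X}$. There is a finite set of intents $c$, which may be topics or overlapping groups, with weights $\nu_c\ge0$. Item $x$ serves intent $c$ with probability $\mathrm{rel}_c(x)\in[0,1]$. We call these data a *model*. The coverage of $S\subseteq[n]$ is
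$$f_q(S)=\sum_c\nu_c\Big(1-\prod_{i\in S}\big(1-\mathrm{rel}_c(x_i)\big)\Big).$$

For a ranking $\sigma$, let $\sigma_{\le k}$ be the set of its first $k$ items, or all items if $k>n$. The gain at position $j$ is $g_j(\sigma)=f_q(\sigma_{\le j})-f_q(\sigma_{\le j-1})$. Given a discount $w_1\ge w_2\ge\dots\ge0$, a stochastic policy $\pi$ has utility
$$U(\pi\mid q)=\mathbb E_{\sigma\sim\pi(\cdot\mid q)}\sum_jw_j\,g_j(\sigma).$$
Up to scaling, this includes $\alpha$-DCG, with $w_j=1/\log_2(1+j)$, and ERR-IA, with $w_j=1/j$. The discounts $w_j=j^{-a}$ are a common model of position bias (Joachims et al., 2017). For real $s>0$ we write $w(s)=w_{\lceil s\rceil}$ and $W(s)=\int_0^sw$.

A Lipschitz policy cannot reliably separate items of arbitrarily small value from worthless ones. We therefore use the benchmark
$$\mathrm{OPT}_\delta(q)=\max_\sigma\sum_jw_j\big(g_j(\sigma)-\delta\big)_+,\qquad 0<\delta<1.$$
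The maximum is over all rankings, with no fairness constraint.

### 2.1 Fair ranking via a Lipschitz condition

We use the optimal transport distance of Bower et al. (2021). For queries of equal size it is attained by a matching:
$$d_{\mathcal Q}(q,q')=\min_{\phi\in S_n}\frac1n\sum_id_{\mathcal X}(x_i,x'_{\phi(i)}).$$
The Ulam distance $\mathrm{Ul}(\sigma,\sigma')$ is the least number of items whose deletion makes two rankings agree.

**Definition.** A policy is *$L$-fair* if, for all $q,q'$ with items identified by an optimal matching, some coupling of $\sigma\sim\pi(\cdot\mid q)$ and $\sigma'\sim\pi(\cdot\mid q')$ satisfies
$$\tfrac1n\,\mathbb E\,\mathrm{Ul}(\sigma,\sigma')\le L\,d_{\mathcal Q}(q,q').$$

Under this coupling the expected Kendall's tau correlation is at least $1-4Ld_{\mathcal Q}(q,q')$. The definition also controls the top of the list, since $|\sigma_{\le k}\setminus\sigma'_{\le k}|\le\mathrm{Ul}(\sigma,\sigma')$ for every $k$. With this output distance, the invariance regularizer of Bower et al. at radius $\epsilon$ is at most $L\epsilon$ for every distribution of queries.

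## 3 Algorithm

Throughout, $\|\cdot\|$ is the $\ell_1$ norm. We first represent items as sets. Let $\Omega$ consist of the pairs $(c,u)$ with $u\in[0,1]^n$, and let $\mu$ be the product of $\nu$ and Lebesgue measure. Put $E_i=\{(c,u):u_i<\mathrm{rel}_c(x_i)\}$. Then $f_q(S)=\mu(\bigcup_{i\in S}E_i)$.

For any finite family of sets $E_j$ in a measure space, and $z\ge0$, define
$$\ell_z=\sum_jz_j\mathbf 1_{E_j},\qquad H(z)=\int\big(1-e^{-\ell_z}\big)\,d\mu .$$
This relaxation is concave and nondecreasing, and $H(0)=0$. For the item sets we denote it by $F$. Explicitly,
$$F(z)=\sum_c\nu_c\Big(1-\prod_i\big(1-\mathrm{rel}_c(x_i)(1-e^{-z_i})\big)\Big).$$

**The serial rule.** Fix prices $p_j\ge0$ and a slope $\gamma>0$. Start at $z=0$ and raise all coordinates at unit speed. Freeze coordinate $j$ at the first time $t\ge0$ when $\partial_jH\le p_j+\gamma t$. Return the final vector.

**Lemma 1.** *Suppose every set has measure at most $1$, and let $z$ be the output of the serial rule.*

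1. *$H(z)\ge\sum_jp_jz_j$.*
2. *For all $y\ge0$, $\ \int\min(1,\ell_y)\,d\mu\le H(z)+\sum_jy_j(p_j+\gamma z_j)$. Moreover, $\gamma z_j\le\sqrt\gamma$.*
3. *If $z'$ is the output for sets $E'_j$, with the same prices and slope, then*
$$\|z-z'\|\le\frac2\gamma\sum_j\mu(E_j\triangle E_j').$$

Part 3 rules out cascades, however many sets there are and however they overlap. The reason is that a coordinate affects its own stopping condition at least as much as it affects all later stopping conditions combined.

**The sampler.** Given a list of subprobability vectors on $[n]$, draw independently from each. Missing mass produces a blank. Rank the drawn items by first appearance, then append the remaining items in uniformly random order.

**Blocks of positions.** Divide the first $Tb$ positions into $T$ blocks of length $b$. Put $v_t=w_{tb}/w_b$ for $t\le T$ and $v_{T+1}=0$. On $\Omega\times[T]$, give layer $t$ the measure $(v_t-v_{t+1})\mu$. The pair $(i,t)$, meaning item $i$ in block $t$, receives the set $E_i\times\{t,\dots,T\}$. Writing $y^t=(y_{i,t})_i$, the relaxation of this *block system* is
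$$H(y)=\sum_{t=1}^T(v_t-v_{t+1})\,F(y^1+\dots+y^t).$$

The right prices for the blocks depend on the query, but Lemma 1 requires fixed prices. We therefore run the rule on a fixed grid of prices and mix the results. Let $\eta=1/(2T)$ and $P=\{\eta,2\eta,\dots,T+\eta\}^T$. Let $\Theta$ be the set of vectors $(\theta_p)_{p\in P}$ whose entries are nonnegative multiples of $1/(2T^2|P|)$ with sum at most $1$. Write $\mathrm{clip}(z,s)=z\min(1,s/\|z\|)$.

> **Algorithm 1: Serial ranking**
>
> **Input:** query $q$, discount $w$, parameters $\delta,R,T$.
>
> 1. Run the serial rule on the item sets with prices $\delta/2$ and slope $\delta^2/16$. Call the output $z^0$ and set $\Phi=\|z^0\|$.
> 2. Draw $\zeta$ uniformly from $[0,1)$ and set $b=2^{\lfloor\log_2(1+\Phi/R)+\zeta\rfloor}$.
> 3. For each $p\in P$, run the serial rule on the block system with price $p_t$ in block $t$ and slope $\eta^2$. Call the output $z(p)$ and set $\hat z(p)=\mathrm{clip}(z(p),2T^2b)$.
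> 4. For each $\theta\in\Theta$, form $\sum_p\theta_p\hat z(p)$ and clip each block to norm at most $b$. Call the result $y(\theta)$.
> 5. Choose $\theta$ with probability proportional to $|\Theta|^{H(y(\theta))/b}$.
> 6. Run the sampler with $b$ draws from $y(\theta)^t/b$ for each $t=1,\dots,T$ in turn.

For fixed parameters, this takes a number of elementary operations and scalar root findings polynomial in $n$ and the number of intents.

## 4 Theoretical results

The first two assumptions fix the unit of utility and tie relevance to the fair metric.

**Assumption A1.** Bounded value: $\sum_c\nu_c\,\mathrm{rel}_c(x)\le1$ for all $x$.

**Assumption A2.** Lipschitz relevance: $\sum_c\nu_c|\mathrm{rel}_c(x)-\mathrm{rel}_c(x')|\le d_{\mathcal X}(x,x')$ for all $x,x'$.

**Assumption A3.** Regular variation: $w$ is positive and, for some $a\in[0,1)$, $w(\lambda s)/w(s)\to\lambda^{-a}$ as $s\to\infty$ for every $\lambda>0$.

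Put $\rho(a)=a^a(1-a)^{1-a}$, with $\rho(0)=1$.

**Theorem 1.** *Let $w$ satisfy A3 and let $\varepsilon>0$.*

*(a) For every $\delta\in(0,1)$ there are $R,T,L,C$, depending only on $w,\varepsilon,\delta$, with the following property. For every model satisfying A1 and A2 and every $n$, Algorithm 1 is $L$-fair and*
$$U(\pi\mid q)\ge(\rho(a)-\varepsilon)\,\mathrm{OPT}_\delta(q)-C\quad\text{for all }q.$$

*(b) There is $\delta\in(0,1)$ such that, for all $L$ and $C$, some $n$ and some model satisfying A1 and A2 have the following property. Every $L$-fair policy has a query with*
$$U(\pi\mid q)<(\rho(a)+\varepsilon)\,\mathrm{OPT}_\delta(q)-C.$$

The price of fairness is thus symmetric about $a=1/2$, where it is largest.

| discount | $1/\log_2(1+j)$ | $j^{-0.1}$ | $j^{-0.25}$ | $j^{-0.5}$ | $j^{-0.75}$ | $j^{-0.9}$ |
|---|---|---|---|---|---|---|
| optimal ratio | $1$ | $0.722$ | $0.570$ | $0.5$ | $0.570$ | $0.722$ |

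The additive constant concerns queries with few useful items. For $\alpha$-DCG we can determine the cost of removing it.

**Theorem 2.** *Let $w_j=1/\log_2(1+j)$ and $\varepsilon,\delta\in(0,1)$. Under A1 and A2, for $n\ge2$ there is an $O_{\varepsilon,\delta}(\log n)$-fair policy with $U(\pi\mid q)\ge(1-\varepsilon)\mathrm{OPT}_\delta(q)$ for all $q$. Conversely, if $\varepsilon,\delta\le1/200$ and $n=2^m+1$ with $m\ge1$, there is a model satisfying A1 and A2 in which every $L$-fair policy with this guarantee has $L>m/4$.*

The constants in these theorems are large. Our last result has small ones and does not use A3.

**Theorem 3.** *Under A1 and A2, for each $\delta\in(0,1)$ there is a $(96/\delta)$-fair policy such that, for every $q$ and $k$,*
$$\mathbb Ef_q(\sigma_{\le k})\ge\tfrac16\max_{|S|\le k}\big(f_q(S)-\delta|S|\big).$$
*This one policy has $U(\pi\mid q)\ge\mathrm{OPT}_\delta(q)/6$ for every discount $w$. It calls the serial rule $\lceil\log_2(1/\delta)\rceil$ times.*

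The appendix contains all proofs.

## 5 Conclusion

For coverage utilities, diversity and individual fairness are compatible at every list length. Under a regularly varying discount with exponent $a<1$, their trade-off is governed by the entropy of $a$.

The sharp law is a worst-case, asymptotic statement. Its hard instances need a rich feature space and a tower-type number of candidates, and we report no experiments. Theorem 1 does not cover ERR-IA or truncated discounts, although Theorem 3 does. We have not determined the best constant in Theorem 3.

## A Proofs of theoretical results

### A.1 The serial rule

*Proof of Lemma 1.* Write $z\wedge t$ for the coordinatewise minimum, and define $M_j(z)=\partial_jH(z\wedge z_j)$. Since $\partial_jH\le1$, all coordinates freeze by time $1/\gamma$. If $z$ is the output, the state at time $t$ is $z\wedge t$. Hence
$$\gamma z_j=(M_j(z)-p_j)_+.\tag{1}$$

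**Parts 1 and 2.** Integrating along the path gives
$$H(z)=\sum_j\int_0^{z_j}\partial_jH(z\wedge t)\,dt\ge\sum_jp_jz_j.$$
For part 2, integrate $\min(1,\ell_y)\le(1-e^{-\ell_z})+e^{-\ell_z}\ell_y$ and use $\partial_jH(z)\le M_j(z)\le p_j+\gamma z_j$. If $z_j>0$, then $\gamma z_j\le M_j(z)\le e^{-z_j}\le1/z_j$, so $\gamma z_j\le\sqrt\gamma$.

**Part 3, changing the vector.** We claim that for arbitrary $z,z'\ge0$, with $s_j=\operatorname{sign}(z_j-z'_j)$,
$$\sum_js_j\big(M_j(z)-M_j(z')\big)\le0.\tag{2}$$
Let $K_{ij}(z)=\int_{E_i\cap E_j}e^{-\ell_z}d\mu$. This is symmetric in $i,j$, nonnegative, and nonincreasing in $z$. On the closed cone $0\le z_1\le z_2\le\cdots$, the map $M$ agrees with a smooth map whose derivatives are
$$\frac{\partial M_j}{\partial z_i}=\begin{cases}0,&j<i,\\ -\sum_{k\ge i}K_{ik}(z\wedge z_i),&j=i,\\ -K_{ij}(z\wedge z_j),&j>i.\end{cases}$$
For $j>i$ we have $K_{ij}(z\wedge z_j)\le K_{ij}(z\wedge z_i)$. Therefore
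$$\frac{\partial M_i}{\partial z_i}+\sum_{j\ne i}\Big|\frac{\partial M_j}{\partial z_i}\Big|\le0.$$
The same holds on the cone of any other ordering. Multiply by $|z_i-z'_i|$ and sum over $i$. This shows that $\sum_js_jM_j$ has nonpositive derivative in the direction $z-z'$ within each cone. The segment from $z'$ to $z$ splits into finitely many pieces, each in one cone, and $M$ is continuous. This proves (2).

**Part 3, changing a set.** Fix $z$, replace one set $E_i$ by $E'_i$, and let $M'$ be the new map. Then $|M_i(z)-M'_i(z)|\le\mu(E_i\triangle E'_i)$.

For $j\ne i$, the integrand of $M_j$ changes only at points $\omega\in E_j\cap(E_i\triangle E_i')$. Fix $\omega\in E_i\triangle E'_i$, and put $B=\{j\ne i:\omega\in E_j\}$ and $\psi(t)=\sum_{j\in B}(z_j\wedge t)$. The total absolute change at $\omega$ is
$$\sum_{j\in B}\big(1-e^{-(z_i\wedge z_j)}\big)e^{-\psi(z_j)}\le\sum_{j\in B}z_je^{-\psi(z_j)}\le\sum_{j\in B}\int_0^{z_j}e^{-\psi}=\int_0^\infty\psi'e^{-\psi}\le1.$$
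Replacing the sets one at a time, we get for any two families and any $z\ge0$
$$\|M(z)-M'(z)\|\le2\sum_j\mu(E_j\triangle E'_j).\tag{3}$$

Finally, let $z,z'$ be the two outputs. If $z_j>z'_j$, then (1) gives $\gamma z_j=M_j(z)-p_j$ and $\gamma z'_j\ge M'_j(z')-p_j$. With the symmetric case, this yields $\gamma|z_j-z'_j|\le s_j(M_j(z)-M'_j(z'))$ for every $j$. Sum over $j$, apply (2), and then apply (3) at $z'$. ∎

### A.2 Preliminaries

Our policies commute with relabeling of the items. To prove $L$-fairness, it therefore suffices to find a coupling with $\mathbb E\,\mathrm{Ul}\le LD$, where $D=\sum_id_{\mathcal X}(x_i,x_i')$. Assumptions A1 and A2 give $\mu(E_i)\le1$ and $\sum_i\mu(E_i\triangle E'_i)\le D$.

**The sampler.** Let its input be $y_1,y_2,\dots$. The first $k$ draws lie in $\sigma_{\le k}$. They miss a point $\omega$ with probability $\prod_{j\le k}(1-\ell_{y_j}(\omega))$, which is at most $\exp(-\sum_{j\le k}\ell_{y_j}(\omega))$. Thus
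$$\mathbb Ef_q(\sigma_{\le k})\ge F(y_1+\dots+y_k).\tag{4}$$
In comparing two runs, we always order the undrawn items by one shared random permutation. Couple corresponding draws maximally. Deleting the items involved in draws that differ makes the rankings agree, so
$$\mathbb E\,\mathrm{Ul}\le2\sum_j\|y_j-y'_j\|.\tag{5}$$
Under any coupling of the draws, $\mathrm{Ul}$ is also at most the total number of draws in the two runs.

**Two standard facts.** The map $\mathrm{clip}(\cdot,s)$ is $2$-Lipschitz. The exponential mechanism (McSherry and Talwar, 2007) chooses among $m$ values $h_i$ with probabilities proportional to $e^{\kappa h_i}$. Its expected value is at least $\max_ih_i-(\ln m)/\kappa$. If each value changes by at most $s$, its law changes by at most $\kappa s$ in total variation.

**The benchmark.** In a ranking attaining $\mathrm{OPT}_\delta$, move all items of gain at most $\delta$ to the end. The other items move up and their gains do not decrease. So there is a list of $N\ge0$ distinct items with successive gains
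$$g_1,\dots,g_N\in(\delta,1],\qquad\sum_{j\le N}w_j(g_j-\delta)\ge\mathrm{OPT}_\delta(q).\tag{6}$$

### A.3 Matching a stretched ranking

**Lemma 2.** *Assume A1 and A2, and fix $b$ and $T$ with $w_b>0$. Steps 3–6 of Algorithm 1 define an $L_T$-fair policy, where $L_T$ depends only on $T$. Consider any list of $N$ distinct items with successive gains $g_j$, and write $g(s)=g_{\lceil s\rceil}$. For every $\lambda>0$ with $\lambda N\le Tb$,*
$$U(\pi\mid q)\ge\frac\lambda{1+\lambda}\int_0^Ng(s)\,w(\lambda s)\,ds-4W(b).$$

*Proof.* **Fairness.** Sets in the block system have measure at most $1$, and their symmetric differences have total measure at most $TD$. Lemma 1 gives $\|z(p)-z'(p)\|\le8T^3D$. After averaging and clipping twice, $\|y(\theta)-y'(\theta)\|\le32T^3D$.

The function $H$ is $1$-Lipschitz in $y$. At fixed $y$, changing the query changes its integrand only on a set of measure at most $D$. So each value in step 5 changes by at most $33T^3D$.

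Couple the choices of $\theta$ maximally. Use (5) when they agree and $\mathrm{Ul}\le2Tb$ otherwise. This gives
$$\mathbb E\,\mathrm{Ul}\le\big(64T^3+66T^4\ln|\Theta|\big)D.$$

**A comparison vector.** Give the $j$th item of the list a mass in block $t$ equal to the length of $\{s\in(j-1,j]:\lceil\lambda s/b\rceil=t\}$. Call this vector $y^*$. Each block has mass at most $b/\lambda$. The first $t$ blocks together form the fractional prefix of length $\min(N,tb/\lambda)$. Hence, in the block system,
$$A:=\int\min(1,\ell_{y^*})=\int_0^Ng(s)\,v_{\lceil\lambda s/b\rceil}\,ds.$$
Since $0\le g\le1$ and $w$ is nonincreasing,
$$w_bA\ge\int_0^Ng(s)w(\lambda s+b)\,ds\ge\int_0^Ng(s)w(\lambda s)\,ds-\frac{W(b)}\lambda.\tag{7}$$
Set $V=(\lambda A-b)/(1+\lambda)$. Then $V\le\lambda N\le Tb$.

**A feasible mixture.** Let $\mathcal K$ be the convex hull of $0$ and the vectors $\hat z(p)$. We claim that some $y\in\mathcal K$ has $H(y)\ge V$ and $\|y^t\|\le b$ for all $t$. If $V\le0$, take $y=0$.

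Otherwise, consider any $\bar p\in\mathbb R_+^T$ with $b\|\bar p\|=V$. Choose $p\in P$ with $\bar p_t<p_t\le\bar p_t+\eta$ for all $t$. Part 2 of Lemma 1, applied to $y^*$, gives
$$H(z(p))\ge A-\frac b\lambda\sum_t(\bar p_t+2\eta)=A-\frac{V+b}\lambda=V.$$
Put $y=Vz(p)/H(z(p))$. Concavity gives $H(y)\ge V$, and part 1 of Lemma 1 gives $\sum_tp_t\|y^t\|\le V$. In particular $\|y\|\le V/\eta\le2T^2b$, so $y$ lies on the segment from $0$ to $\hat z(p)$.

Thus, for each such $\bar p$, the compact convex set $\{y\in\mathcal K:H(y)\ge V\}$ contains a point with
$$\sum_t\bar p_t\big(\|y^t\|-b\big)\le0.$$
This expression is affine in each of $\bar p$ and $y\ge0$. By the minimax theorem, one point works for all $\bar p$, which proves the claim.

**Utility.** Round the coefficients of this point down to obtain $\theta\in\Theta$. This removes mass at most $b$, and the clipping in step 4 has no effect. So $H(y(\theta))\ge V-b$. Step 5 loses at most another $b$ in expectation.

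Every position in block $t$ has weight at least $w_{tb}$. Summation by parts and (4) give
$$U(\pi\mid q)\ge w_b\sum_t(v_t-v_{t+1})\,\mathbb Ef_q(\sigma_{\le tb})\ge w_b(V-2b).$$
Now apply (7) and $bw_b\le W(b)$. ∎

### A.4 Proof of Theorem 1(a)

We use Karamata's theorem (Bingham et al., 1987): under A3, $sw(s)\to\infty$ and $W(s)\sim sw(s)/(1-a)$ as $s\to\infty$.

**Parameters.** We may assume $\varepsilon<1/2$. Since $\sup_{\lambda>0}\lambda^{1-a}/(1+\lambda)=\rho(a)$, there are $\lambda$ and $s_0$ with
$$\frac\lambda{1+\lambda}\,w(\lambda s)\ge(\rho(a)-\varepsilon)\,w(s)\quad\text{for }s\ge s_0.$$
For $\Phi\ge1$ put $B(\Phi)=\frac\delta4\lfloor\Phi\rfloor w_{\lfloor\Phi\rfloor}$. Karamata's theorem gives $B(\Phi)\to\infty$ and
$$\limsup_{\Phi\to\infty}\frac{W(2+2\Phi/R)}{B(\Phi)}\le\frac{4(2/R)^{1-a}}{\delta(1-a)}.$$
We can therefore choose $R$, and then $\Phi_0\ge1$, so that
$$4W(2+2\Phi/R)\le\varepsilon B(\Phi)\quad\text{and}\quad W(s_0)\le\varepsilon B(\Phi)\qquad\text{for }\Phi\ge\Phi_0.\tag{8}$$
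Set $T=\lceil8R(1+\lambda)/\delta\rceil$. With $\beta=1+\Phi/R$, step 2 gives $\beta/2<b<2\beta$. Hence $Tb\ge4(1+\lambda)\Phi/\delta$.

**Fairness.** Lemma 1 gives $|\Phi-\Phi'|\le32D/\delta^2$. Use the same $\zeta$ for both queries. Then
$$\Pr(b\ne b')\le\min\big(1,|\log_2(\beta/\beta')|\big)\le\frac{2|\beta-\beta'|}{\max(\beta,\beta')}.$$
On this event $\mathrm{Ul}\le T(b+b')\le4T\max(\beta,\beta')$, so it contributes at most $8T|\beta-\beta'|$. Otherwise Lemma 2 applies. The policy is $L$-fair with $L=L_T+256T/(R\delta^2)$.

**Utility.** Apply part 2 of Lemma 1 to $z^0$ and the indicator of the list in (6). It gives $\delta N\le F(z^0)+\frac34\delta N$. Since $F(z^0)\le\Phi$,
$$N\le4\Phi/\delta.\tag{9}$$
If $\Phi<\Phi_0$, then $\mathrm{OPT}_\delta\le4w_1\Phi_0/\delta$. We take this number as $C$, and the guarantee is immediate.

Suppose $\Phi\ge\Phi_0$. We apply Lemma 2 twice. By (8), its error term is at most $\varepsilon B(\Phi)$ for every possible $b$.

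First use the list (6) with our chosen $\lambda$, which (9) permits. The main term is
$$B_1=\frac\lambda{1+\lambda}\int_0^Ng(s)w(\lambda s)\,ds\ge(\rho(a)-\varepsilon)\mathrm{OPT}_\delta-W(s_0).$$

Next let $k=\lfloor\Phi\rfloor$. As in (4), $k$ independent draws from $z^0/\Phi$ have expected coverage at least $F(kz^0/\Phi)$. By concavity and part 1 of Lemma 1, this is at least $\delta k/2$. So some list of at most $k$ distinct items has total gain at least $\delta k/2$. For this list with stretch $1$, the main term is at least $B(\Phi)$.

Together these give $U(\pi\mid q)\ge(1-\varepsilon)\max(B_1,B(\Phi))$. By (8), we also have $(\rho(a)-\varepsilon)\mathrm{OPT}_\delta\le(1+\varepsilon)\max(B_1,B(\Phi))$. Therefore
$$U(\pi\mid q)\ge(\rho(a)-3\varepsilon)\,\mathrm{OPT}_\delta(q)\qquad\text{whenever }\Phi\ge\Phi_0.\tag{10}$$
Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎

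### A.5 Proof of Theorem 1(b)

In both of our lower bounds, an item consists of a label and a set of intents that it serves with certainty. The fair distance between two items is the weight of the symmetric difference of their sets, plus $1$ if their labels differ. Then A2 holds. Consider two queries with the same distinct labels. If matching equal labels has total cost $D\le1$, it is the unique optimal matching, and $L$-fairness gives $\mathbb E\,\mathrm{Ul}\le LD$.

For $a=0$, take $n$ disjoint items of value $1$. Every policy has utility $W(n)$, while $\mathrm{OPT}_\delta=(1-\delta)W(n)$ and $W(n)\to\infty$. Any $\delta$ with $(1+\varepsilon)(1-\delta)>1$ works.

From now on $0<a<1$, so $\rho=\rho(a)\in[1/2,1)$.

**Parameters.** Fix integers $\Lambda\ge2$ and $K$, with $K$ large enough that $\rho'=(1+1/K)\rho\le1$. Put
$$A_k=K^{1-a}k^a,\qquad g_k=A_k-A_{k-1},\qquad k^*=\lceil2^{1/a}\rceil\Lambda K,\qquad\delta=a\Lambda^{a-2}.$$
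The *levels* are $r=K+1,\dots,\Lambda K$. For each level, $\Lambda\delta\le g_r\le1$.

Fix an integer $J\ge A_{\Lambda K}\,\Lambda K\,(k^*+1)$. In increasing order of $r$, define
$$n_r=\sum_{r'<r}J^{m_{r'}},\qquad m_r=\lceil2(L+1)J(n_r+1)\rceil,$$
where the sum is over levels.

**The model.** An intent is a pair $(\beta,\xi)$. It has an index $\beta_r\in[m_r]$ for each level $r$, and a bit $\xi_{r,e}$ for each level $r$ and each $e\in[J]$. Its weight is $A_{\Lambda K}$ times its probability under the following product law: each $\beta_r$ is uniform, and $\xi_{r,e}=1$ with probability $g_r/A_r$.

A query $q(y)$ is determined by secret words $y_r\in[J]^{m_r}$, one per level. It has an item labeled $(r,t)$ for every level $r$ and every word $t\in[J]^{m_r}$. This item serves $(\beta,\xi)$ exactly when
$$\xi_{r,t(\beta_r)}=1\qquad\text{and}\qquad\xi_{r',y_{r'}(\beta_{r'})}=0\ \text{ for all levels }r'>r.\tag{11}$$
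Given $\beta$, the second condition has probability $\prod_{r'>r}A_{r'-1}/A_{r'}=A_r/A_{\Lambda K}$. So the item has value $g_r$, and A1 holds.

The items $(r,y_r)$ serve disjoint sets. Placing $(r,y_r)$ at position $r-K$ shows that, for every $y$,
$$\mathrm{OPT}_\delta(q(y))\ge(1-1/\Lambda)\sum_{r=K+1}^{\Lambda K}w_rg_r.\tag{12}$$

**A fair policy cannot follow the secret.** Draw $y$ uniformly, and draw $\sigma$ from an $L$-fair policy on $q(y)$. Call $\beta$ *exposed* if $\sigma_{\le k^*}$ contains an item $(r,t)$ with $t(\beta_r)=y_r(\beta_r)$.

Fix $\beta$ and $r$. Obtain $\tilde y$ by independently resampling the letter $y_r(\beta_r)$. Only the $n_r$ items of lower level change, each by distance at most $2/m_r$. Thus $D\le1/((L+1)J)$.

The original letter is uniform and independent of $\tilde y$. On $q(\tilde y)$, the expected number of level-$r$ items in the top $k^*$ that match this letter is therefore at most $k^*/J$. By fairness, on $q(y)$ it is at most $(k^*+1)/J$.

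A union bound over levels shows that $\beta$ is exposed with probability at most $1/A_{\Lambda K}$. Hence the intents with exposed $\beta$ have expected total weight at most $1$.

**Coverage without the secret.** Fix $y$, $\sigma$, an unexposed $\beta$, and $k\le k^*$. Among the first $k$ items, keep one for each distinct pair $(r,t(\beta_r))$. The others add no coverage at this $\beta$. List the retained items with levels $r_1\ge r_2\ge\cdots$. Put
$$h_i=a\ln\frac{r_i}{r_i-1},\qquad s_i=h_1+\dots+h_i,\qquad s_0=0.$$
The bit in the first condition of (11) for the $i$th item equals $0$ with probability $e^{-h_i}$. These bits are distinct. Because $\beta$ is unexposed, they also differ from all bits in the second conditions. The second condition for item $i$ implies the second condition for every earlier item.

It follows that the additional weight covered by item $i$, conditionally on $\beta$, is
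$$A_{r_i}e^{-s_{i-1}}(1-e^{-h_i})=K^{1-a}r_i^a\int_{s_{i-1}}^{s_i}e^{-s}\,ds\le K^{1-a}(r_ih_i)^a\,I_i^{1-a}.$$
The last step is Hölder's inequality, with $I_i=\int_{s_{i-1}}^{s_i}e^{-s/(1-a)}ds$.

Now $r_ih_i\le a(1+1/K)$ and $\sum_iI_i\le1-a$. There are at most $k$ terms, so $\sum_iI_i^{1-a}\le k^a(1-a)^{1-a}$. The conditional coverage is thus at most $\rho'A_k$. Averaging over $\beta$, $\sigma$ and $y$ gives
$$\mathbb Ef_{q(y)}(\sigma_{\le k})\le\rho'A_k+1\qquad(k\le k^*).$$

**Summing over positions.** Coverage by $k$ items is always at most $k$. It is also at most $A_{\Lambda K}\le\rho'A_{k^*}$. So for every $k$,
$$\mathbb Ef_{q(y)}(\sigma_{\le k})\le\min(k,K+1)+\rho'\big(A_{\min(k,k^*)}-K\big)_+.$$
Since $a>0$, we have $w_k\to0$, and summation by parts gives
$$\mathbb E_y\,U(\pi\mid q(y))\le W(K+1)+\rho'\sum_{k=K+1}^{k^*}w_kg_k.\tag{13}$$

For each fixed integer $M$, A3 and dominated convergence give, as $K\to\infty$,
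$$\frac1{Kw_K}\sum_{k=K+1}^{MK}w_kg_k=\int_1^M\frac{w(Ks)}{w(K)}\,as^{a-1}\,ds\to a\ln M.$$
Also $W(K+1)/(Kw_K)\to1/(1-a)$. The ratio of the right side of (13) to that of (12) therefore tends to
$$\frac{(1-a)^{-1}+\rho\,a\ln(\lceil2^{1/a}\rceil\Lambda)}{(1-1/\Lambda)\,a\ln\Lambda}.$$
Choose $\Lambda$ to make this less than $\rho+\varepsilon/2$. This fixes $\delta$ independently of $L$ and $C$. Since $Kw_K\to\infty$, a large $K$ then absorbs $C$. Some secret $y$ has utility at most the average in (13), and $q(y)$ is the required query. ∎

### A.6 Proof of Theorem 2

**Upper bound.** Here $a=0$. By (10), we can choose parameters so that Algorithm 1 has ratio $1-\varepsilon$, with no additive loss, whenever $\Phi\ge\Phi_0$.

For $\Phi\le\Phi_0+1$ we use a second policy. Let $N_1=\min(n,\lceil4(\Phi_0+1)/\delta\rceil)$. Apply the exponential mechanism to the discounted gains of all lists of $N_1$ distinct items, with $\kappa=N_1\ln n/\delta$. Append the remaining items in random order.

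The mechanism loses at most $\delta$. If $\mathrm{OPT}_\delta>0$, then (6), (9) and $w_1=1$ show that the best list has value at least $\mathrm{OPT}_\delta+\delta$. So this policy earns at least $\mathrm{OPT}_\delta$. By summation by parts, each list's value changes by at most $D$ between queries. The policy is therefore $(2N_1\kappa)$-fair.

Run Algorithm 1 with probability $\min(1,(\Phi-\Phi_0)_+)$, and the second policy otherwise. The utility guarantee holds in either case.

Two queries can be coupled to choose different policies with probability at most $\min(1,|\Phi-\Phi'|)$. This happens only if $\min(\Phi,\Phi')\le\Phi_0+1$. The two runs then draw $O_{\varepsilon,\delta}(1+|\Phi-\Phi'|)$ items in total. The added expected Ulam distance is $O_{\varepsilon,\delta}(|\Phi-\Phi'|)=O_{\varepsilon,\delta}(D)$.

**Lower bound.** Take intents $(i,e)\in[m]\times\{0,1\}$ of weight $1/(2m)$ each, and one extra intent of weight $1/2$. For each word $t\in\{0,1\}^m$, an ordinary item serves the intents $(i,t_i)$. One special item serves the extra intent and the intents $(i,y_i)$, where $y$ is a uniformly random word. Ranking the special item first and the complement of $y$ second gives
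$$\mathrm{OPT}_\delta\ge1+w_2/2-(1+w_2)\delta.$$

Let $\mathcal E_i$ be the event that the top two items are the special item and an ordinary item with $t_i\ne y_i$. Then
$$f_q(\sigma_{\le2})\le1+\frac1{2m}\sum_i\mathbf 1_{\mathcal E_i}.$$
Resampling $y_i$ changes the query by $D\le1/m$. On the resampled query, the event defined with the original letter has probability at most $1/2$. Coupled rankings differ with probability at most $\mathbb E\,\mathrm{Ul}$, so $\Pr(\mathcal E_i)\le1/2+L/m$.

If $L\le m/4$, this gives $\mathbb Ef_q(\sigma_{\le2})\le11/8$. We always have $f_q(\sigma_{\le1})\le1$ and $f_q(\sigma_{\le k})\le3/2$. By summation by parts, the average utility is at most
$$1+w_2/2-(w_2-w_3)/8.$$
Here $(w_2-w_3)/8>0.016$. For $\varepsilon,\delta\le1/200$, the guarantee permits a loss of at most $(1+w_2/2)\varepsilon+(1+w_2)\delta<0.015$ from $1+w_2/2$. It therefore fails on some query. ∎

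### A.7 Proof of Theorem 3

Let $m=\lceil\log_2(1/\delta)\rceil$. For $i=1,\dots,m$, let $z^i$ be the output of the serial rule on the item sets, with all prices and the slope equal to $\tau_i=2^{-i}$. Put $s_i=\|z^1\|+\dots+\|z^i\|$ and $s_0=0$.

Define $\varphi(s)=z^i/\|z^i\|$ for $s\in(s_{i-1},s_i]$, and $\varphi(s)=0$ for $s>s_m$. The policy runs the sampler with $y_j=\int_{j-1}^j\varphi$.

**Utility.** Fix $k$ and a set $S$ with $|S|\le k$. Put $Y=F(\int_0^k\varphi)$, so that $Y\le\mathbb Ef_q(\sigma_{\le k})$ by (4). By concavity and part 1 of Lemma 1, the length of $(s_{i-1},s_i]\cap(0,k]$ is at most $Y/\tau_i$. If $s_i\le k$, part 2 gives
$$f_q(S)\le F(z^i)+\tau_i|S|+\tau_i\|z^i\|\le2Y+\tau_i|S|.\tag{14}$$
By A1, the bound $f_q(S)\le2Y+\tau_i|S|$ also holds for $i=0$, with $\tau_0=1$.

If $s_m\le k$, then (14) gives $f_q(S)-\delta|S|\le2Y$. Otherwise let $i$ be the first index with $s_i>k$. Then $k\le\sum_{j\le i}Y/\tau_j\le2Y/\tau_i$. Using the bound at index $i-1$,
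$$f_q(S)\le2Y+2\tau_ik\le6Y.$$
This proves the claim for each cutoff. Apply it to the prefixes of the list in (6) and sum by parts to obtain $U(\pi\mid q)\ge\mathrm{OPT}_\delta(q)/6$.

**Fairness.** Lemma 1 gives $\|z^i-z'^i\|\le2^{i+1}D$, and hence $|s_i-s'_i|\le2^{i+2}D$. The intersection of the two $i$th intervals contributes at most $2\|z^i-z'^i\|$ to $\int\|\varphi-\varphi'\|$. The symmetric differences of corresponding intervals contribute at most $2\sum_i|s_i-s'_i|$ in total. Therefore
$$\sum_j\|y_j-y'_j\|\le\int_0^\infty\|\varphi-\varphi'\|\le12D\sum_{i=1}^m2^i\le\frac{48D}\delta.$$
By (5), the policy is $(96/\delta)$-fair. ∎
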